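# Trading Diagonal Blocks for Projections in Demixing from Periodic Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of two block-sparse components from noisy periodic observations under the factorized design $X=DB$. Each of $q$ Gaussian projections is observed at $k$ random gains in $[-T,T]$, and existing algorithms need $k$ large enough to identify every projection. We determine what happens for smaller $k$. With sparsity $s$ and noise level $\sigma$, exhaustive search needs only $q=s^{1+o(1)}$ projections for any $k$. For constant $k$, polynomial-time recovery needs $q=s^{1+o(1)}\max(1,T\sigma^{k-1})$, assuming that Learning With Errors is hard. For constant $\sigma$, statistical query algorithms have a sharp threshold where $(\log T)/k$ equals the Shannon capacity of the link. Past it, $q$ grows according to the channel resolvability exponent. We give polynomial-time algorithms that match both lower bounds.

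## 1. Introduction

### 1.1 Motivation

In demixing, one seeks structured vectors $\theta_1,\theta_2\in\mathbb R^n$ from observations of $\beta=\Phi\theta_1+\Psi\theta_2$, where $\Phi,\Psi$ are orthonormal bases. For periodic links, Soltani and Hegde [1, 2] use a design $X=DB$, where $B$ has $q$ rows and $D$ stacks $k$ random diagonal blocks. A matched filter [3] estimates each entry of $B\beta$ from its $k$ observations, and a linear demixing method completes the recovery.

Their guarantee needs $k$ to be a large multiple of the logarithm of the dynamic range, while the experiments in [1] use $k=4$. This suggests a question: *can missing blocks of $D$ be replaced by extra rows of $B$, and at what rate?* There are three difficulties:

(i) with few blocks, each entry of $B\beta$ has many aliases, so tone estimation fails;

(ii) the data still determine $\beta$, so any obstruction is computational; and

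(iii) polynomially many rows do suffice, so a lower bound must locate a polynomial exponent.

### 1.2 Summary of contributions

Suppose that $n$, $T$ and $1/\sigma$ are at most polynomial in $s$. Up to factors $s^{o(1)}$, the number of rows needed is as follows.

| Regime | Exhaustive search | Efficient recovery | Lower bound holds for |
|---|---|---|---|
| $k$ constant | $s$ | $s\max(1,T\sigma^{k-1})$ | all polynomial-time decoders, under LWE |
| $\sigma$ constant, $k\to\infty$, $(\log T)/k\to\tau$ | $s$ | $s\,e^{kE(\tau)}$ | statistical query decoders, unconditionally |

The exponent $E(\tau)$, defined in (5), vanishes exactly when $\tau$ is at most the capacity of the noisy link. Both transitions are all-or-nothing. Above the stated $q$ our algorithms reach error $1/T$. Below it, the decoders in question do asymptotically no better than returning zero.

The LWE bound holds for arbitrary gains. It shows that efficient recovery needs about $s$ rows whose gains have a short integer combination close to zero.

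Our algorithms cover the complex exponential link with additive noise, and links that are monotone in each period with noise entering before the link. The lower bounds also hold for the real sine, but we do not prove them tight there.

### 1.3 Prior work

Continuous LWE was introduced by Bruna, Regev, Song and Tang [4]. Song, Zadik and Bruna [6] used it to show that a noisy periodic neuron is hard to learn, and Li, Zadik and Zampetakis [7] treated Gaussian label noise. These are the closest hardness results. They concern a single high frequency per projection. In our model several frequencies share a projection and can be combined, which produces the tradeoff.

Our reduction uses an anisotropic form of the Gaussian lifting of Gupte, Vafa and Vaikuntanathan [5]. General methods for moving Gaussian noise through a link appear in [8].

Damian et al. [9] bound the statistical query complexity of single-index models through conditional Hermite coefficients $\lambda_j$. When $\lambda_1$ is not too small, their bound has order $\sqrt s/\lambda_1^2$. We determine the exponent of $\lambda_1$ for the factorized design and obtain $s/\lambda_1^2$, using moment arguments in the style of [10, 11].

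The exponent $E$ and the truncation of likelihood ratios come from channel resolvability [12]. Integer combinations of phases are the synthetic wavelengths of interferometry [13], and coarse-to-fine decoding of periodic measurements appears in [14]. To our knowledge, neither tradeoff in the table was known.

## 2. Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Densities on tori are relative to the uniform probability measure. The letters $c,C$ denote positive constants.

Let $\mathcal D\subset\mathbb R^{2n}$ consist of stacked pairs of block-sparse vectors with sparsity $s$ and block length $b$. Let $\mathcal P$ be the Euclidean projection onto $\mathcal D$, which is block hard thresholding. Write $\Gamma=[\Phi\ \Psi]$ and $\beta=\Gamma\theta$, where $\theta\in\mathcal D$ and $\|\theta\|\le1$.

**Definition 1** ([1]). The incoherence $\varepsilon$ is the supremum of $|\langle\Phi u,\Psi v\rangle|$ over $s$-sparse unit vectors $u,v$.

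We assume $\varepsilon\le1/20$. Splitting each $2s$-sparse vector into two $s$-sparse vectors gives
$$|\langle\Gamma v,\Gamma v'\rangle-\langle v,v'\rangle|\le\tfrac1{10}\|v\|\|v'\|\qquad(v,v'\in\mathcal D-\mathcal D).\tag{1}$$

The entries of $B$ are independent standard Gaussians. The gains, meaning the diagonal entries of the blocks of $D$, are independent and uniform on $[-T,T]$. We assume $2\le T\le e^s$ and $0<\sigma\le1$, and put
$$m=kq,\qquad N=s+\frac sb\log\frac{en}s,\qquad L=T\sigma^{k-1}.$$
All results hold for both of the following models.

- **(S)** $y=\exp(iDB\beta)+e$, where the real and imaginary parts of $e$ are independent $\mathcal N(0,\sigma^2I)$.
- **(M)** $y=g(DB\beta+e)$, where $e\sim\mathcal N(0,\sigma^2I)$. Here $g$ is $2\pi$-periodic, strictly monotone on $[0,2\pi)$, and efficiently computable and invertible.

The real sine model is the imaginary part of (S), so it inherits our lower bounds.

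A *row* consists of a row $x$ of $B$, its gains $d\in\mathbb R^k$, and its $k$ observations. These observations are equivalent to moduli $R_j$ and phases
$$\phi_j=d_j\langle x,\beta\rangle+\zeta_j\in\mathbb T,$$
where the pairs $(R_j,\zeta_j)$ are i.i.d. and independent of $(x,d)$.

For each observation we can write $\zeta=\sqrt H\,\xi$, with $\xi$ standard normal and independent of $(R,H)$. In (M), take $R=1$ and $H=\sigma^2$. In (S), this is the skew-product representation [15, Ch. V] of a planar Brownian motion $Z_t$ started at $1$, with $R=|Z_{\sigma^2}|$ and $H=\int_0^{\sigma^2}|Z_t|^{-2}dt$. Considering $\sup_{t\le1}|Z_t-1|$ gives, for $\ell\ge1$,
$$\Pr(H\le4\sigma^2)\ge c,\qquad \Pr(H<\sigma^2/\ell^2)\le4e^{-(\ell-1)^2/4}.\tag{2}$$
Hence every $\nu\in\mathbb Z^k$ with $\|\nu\|_\infty\le1/\sigma$ satisfies
$$a_\nu:=\mathbb E e^{i\langle\nu,\zeta\rangle}=\prod_j\mathbb Ee^{-\nu_j^2H/2}\ge c^k.\tag{3}$$

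In asymptotic statements, $s\to\infty$ and $n,T,1/\sigma\le s^{O(1)}$. The *hard instance* has $\theta_2=0$ and $\theta_1$ uniform on the unit sphere of the first $s$ coordinates. A decoder *fails* if $\mathbb E\|\hat\beta-\beta\|^2\ge1-o(1)$ on this instance.

**Definition 2.** For a prime $Q$, the problem $\mathrm{LWE}(\ell,Q)$ is to find $u\in\mathbb Z^\ell$ from samples $(a,\langle a,u\rangle+e\bmod Q)$. Each $a$ is uniform in $\mathbb Z_Q^\ell$. The errors and the entries of $u$ are independent rounded $\mathcal N(0,\ell)$ variables.

The *LWE assumption* states that, for $Q\le\ell^{O(1)}$, no circuits of size $\ell^{O(1)}$ succeed with probability $1/2$ for infinitely many $\ell$. The *subexponential LWE assumption* allows size and modulus up to $\exp(\ell^\kappa)$, for some $\kappa\in(0,1)$. Both are standard, and are supported by reductions from worst-case lattice problems [16, 17]. As usual, we handle real numbers to polynomially many bits and suppress the rounding.

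**Definition 3** ([18]). A *statistical query (SQ) decoder with sample size $q$* adaptively submits $[0,1]$-valued functions of one row. If a function has mean $\pi$, the decoder receives an arbitrary number within $\max\{1/q,\sqrt{\pi(1-\pi)/q}\}$ of $\pi$.

## 3. Algorithms and analysis

We first show that one block is enough when computation is free.

**Theorem 4.** *For any $k\ge1$ and $q\ge C(N+s\log T)$, exhaustive search finds $\hat\theta$ with $\|\hat\theta-\theta\|\le1/T$, with probability at least $1-e^{-s}$.*

*Proof.* Take a $1/(4T)$-net of the unit ball of $\mathcal D$, of log-cardinality $O(N+s\log T)$. Over this net, maximize the row average of $\cos(\phi_1-d_1\langle x,\Gamma t\rangle)$. Its mean is $a\,G(T\|\Gamma(t-\theta)\|)$, where $a=\mathbb E\cos\zeta_1\ge c$ and $G(u)=\int_0^1e^{-u^2v^2/2}dv$ is strictly decreasing.

By (1), the mean is at least $aG(0.3)$ at the nearest net point, and at most $aG(0.9)$ when $\|t-\theta\|>1/T$. Hoeffding's inequality and a union bound finish the proof. ∎

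Both efficient decoders use the following version of the STRUCT-DHT iteration of [1]. They differ in a scalar statistic $\psi$ computed from each row.

> **Algorithm 1 (multiscale demixing).**
> Set $t=0$ and $r=1$. While $r>1/T$:
> 1. Take a fresh batch of rows and compute $\psi$ for each.
> 2. Let $\bar x$ be the batch average of $\psi x$.
> 3. Set $t\leftarrow\mathcal P(t+r\Gamma^T\bar x)$ and $r\leftarrow r/2$.
>
> Return $\hat\theta=t$.

**Lemma 5.** *Let $t\in\mathcal D$ satisfy $\|t-\theta\|\le r$, and put $\Delta=\Gamma(\theta-t)/r$, so that $\|\Delta\|^2\le1.1$. Suppose that, for some $V\ge1$,*
$$\|\mathbb E[\psi x]-\Delta\|\le\tfrac1{20},\qquad|\psi|\le V,\qquad\mathbb E[\psi^2\mid x]\le V.$$
*With a batch of $CVN$ rows, the next iterate $t^+$ satisfies $\|t^+-\theta\|\le r/2$ with probability at least $1-e^{-3s}$.*

*Proof.* For a unit $v\in\mathcal D-\mathcal D$ and $j\ge2$, we have $\mathbb E|\psi\langle x,\Gamma v\rangle|^j\le2^jj!\,V^{j-1}$. The set $\mathcal D-\mathcal D$ is a union of at most $e^{4N}$ subspaces of dimension at most $4s$. Bernstein's inequality on $1/2$-nets of their unit spheres therefore gives $|\langle\bar x-\mathbb E\bar x,\Gamma v\rangle|\le1/20$ for all such $v$, with the stated probability.

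Let $\tilde t=t+r\Gamma^T\bar x$. By (1),
$$|\langle v,\tilde t-\theta\rangle|\le r\left(\tfrac1{10}+\tfrac{1.05}{20}+\tfrac1{20}\right)<r/4.$$
Since $t^+$ is at least as close to $\tilde t$ as $\theta$ is, $\|t^+-\theta\|^2\le2\langle t^+-\theta,\tilde t-\theta\rangle$. The claim follows. ∎

The normalizing constants in our statistics do not depend on the data. Relative accuracy $1/100$ suffices for them, and simulation provides it within the stated running times.

### 3.1 A constant number of blocks

A *beat* at radius $r$ is a vector $\nu\in\mathbb Z^k$ with $\|\nu\|_\infty\le1/\sigma$ and $\frac1{8r}\le\langle\nu,d\rangle\le\frac1{4r}$. The combination $\langle\nu,\phi\rangle$ then behaves like an observation at a gain low enough to avoid aliasing.

**Lemma 6.** *For $1/T<r\le1$, a row has a beat with probability $\pi_r\ge C^{-k}\min\{1,1/(rL)\}$.*

*Proof.* Put $M=\lfloor1/\sigma\rfloor$ and $\omega=1/(8r)$. Let $d\in[-T/3,T/3]^k$, and apply the pigeonhole principle to its inner products with $\{0,\dots,M\}^k$. This gives $\nu\ne0$ with $\|\nu\|_\infty\le M$ and
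$$|\langle\nu,d\rangle|\le\omega_1:=\frac{kMT/3}{(M+1)^k-1}\le\min\{T/3,\ kL/3\}.$$
By symmetry, the set $A$ of such $d$ for which we can take $\nu_1\neq0$ has probability at least $3^{-k}/k$.

Let $\omega_0=\max(2\omega,\omega_1)\le T/3$ and fix $d_2,\dots,d_k$. The section of $A$ is covered by finitely many intervals $\{d_1:|\langle\nu,d\rangle|\le\omega_0\}$ that meet $[-T/3,T/3]$. Each has length at most $2T/3$, so it lies in $[-T,T]$.

By Vitali's covering lemma, some disjoint subfamily has at least a third of the measure of the section. In each interval, a fraction $\omega/\omega_0$ of the points makes $\nu$ or $-\nu$ a beat. Thus $\pi_r\ge3^{-k-1}\omega/(k\omega_0)$. ∎

**Theorem 7.** *If $q\ge C^kN(L+\log T)$, Algorithm 1 achieves $\|\hat\theta-\theta\|\le1/T$ with probability at least $1-e^{-s}$, in time polynomial in $n$, $q$ and $\sigma^{-k}$.*

*Proof.* Set $\psi=0$ if the row has no beat. Otherwise let $\nu$ be its lexicographically first beat, put $\lambda=\langle\nu,d\rangle$, and set
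$$\psi=\frac{\sin(\langle\nu,\phi\rangle-\lambda\langle x,\Gamma t\rangle)}{\pi_r\,a_\nu\,r\lambda}.$$
The argument of the sine is $r\lambda\langle x,\Delta\rangle+\langle\nu,\zeta\rangle$. For a row with a beat, Gaussian integration by parts gives
$$\mathbb E[\psi x\mid d]=\pi_r^{-1}e^{-r^2\lambda^2\|\Delta\|^2/2}\,\Delta.$$
Since $r\lambda\le1/4$, we get $\|\mathbb E[\psi x]-\Delta\|\le0.036$. By (3) and Lemma 6, Lemma 5 applies with $V=C^k\max(1,rL)$. Summing the batch sizes and failure probabilities over dyadic $r$ proves the theorem. ∎

When $L$ is large, this decoder discards almost every row. We next show that no efficient decoder does substantially better. Call a row *$\Lambda$-resonant* if some nonzero $\nu\in\mathbb Z^k$ satisfies $\|\nu\|_\infty\le\Lambda/\sigma$ and $|\langle\nu,d\rangle|\le\Lambda$.

**Theorem 8.** *Let the gains have any joint distribution on $[-T,T]^m$, independent of $B$. Let $0<\gamma\le1/2$, let $P\ge\max(n,m,T,1/\sigma,1/\gamma)$ be sufficiently large, and let $20\log P\le\ell\le s/2$. Suppose that the expected number of $\ell^4$-resonant rows is at most $\gamma^2s/100$.*

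*Suppose also that a decoder has $\mathbb E\|\hat\beta-\beta\|^2\le1-2\gamma$ on the hard instance. Then, for each prime $Q\in[P^9,2P^9]$, a circuit of size $P^{O(1)}$ with calls to the decoder solves $\mathrm{LWE}(\ell,Q)$ with probability at least $1/2$.*

*Proof.* Identify the span of the first $s$ columns of $\Phi$ with $\mathbb R^s$. The remaining components of each $x$ are independent noise, which we can generate. Projecting $\hat\beta$ onto the unit ball of $\mathbb R^s$, we may assume that $\|\hat\beta\|\le1$ and $\mathbb E\langle\hat\beta,\beta\rangle\ge\gamma$.

With high probability the LWE secret satisfies $0<\|u\|_\infty\le\ell$. Fix such a $u$. Assume for now that $K=\|u\|^2\le\ell^3$ is known, and put $\bar u=u/\sqrt K$, $\alpha=\sigma/(2\ell)$ and $\Lambda=\ell^4$.

*Step 1: continuous samples.* Map each LWE sample $(a,a_0)$ to
$$a'=2\pi(a+f)/Q,\qquad a_0'=2\pi a_0/Q+\alpha\xi,$$
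where $f$ is uniform on $[0,1)^\ell$ and $\xi$ is standard normal. Then $a'$ is uniform on $\mathbb T^\ell$. If the LWE error is at most $\ell$ in magnitude, $a_0'$ differs from $\langle a',u\rangle+\alpha\xi$ by at most $4\pi\ell^2/Q$. We may therefore treat the sample as $(a',\langle a',u\rangle+\alpha\xi)$, at total variation cost $O(\ell^3/(\sigma Q)+e^{-\ell/2})$.

*Step 2: resonant rows.* Draw $D$ and the vectors $x$ of its resonant rows, and let $U$ be their span. Let $\beta_0$ be the projection onto $U$ of an independent uniform unit vector, and put $\rho=(1-\|\beta_0\|^2)^{1/2}$. Then $\mathbb E\|\beta_0\|^2\le\gamma^2/100$. Abort if $\dim U>s/2$ or $\rho<1/2$. By Markov's inequality, this has probability at most $\gamma/10$.

Otherwise draw a uniform linear isometry $O:\mathbb R^\ell\to U^\perp$, and define
$$\beta=\beta_0+\rho\,O\bar u.$$
This is the correct conditional law of a uniform unit vector given its projection $\beta_0$. We do not know $\beta$. However, resonant rows have $\langle x,\beta\rangle=\langle x,\beta_0\rangle$, so we can generate their observations exactly.

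*Step 3: the other rows.* Let $d$ be non-resonant. The pigeonhole argument of Lemma 6, with $M=\lfloor\Lambda/\sigma\rfloor$, forces $\Lambda<kT(\sigma/\Lambda)^{k-1}$. Hence $(\Lambda/\sigma)^k\le P^3$ and $k\le\ell$.

Put $\Sigma=(\rho^2dd^T+\alpha^2I)/K$. Non-resonance gives $\nu^T\Sigma\nu\ge\Lambda^2/(4\ell^2K)\ge\ell^2$ for every nonzero $\nu\in\mathbb Z^k$. By a volume comparison, at most $(2j+3)^k$ integer vectors have $(\nu^T\Sigma\nu)^{1/2}<(j+1)\ell$. Therefore
$$\sum_{\nu\ne0}e^{-\nu^T\Sigma\nu/2}\le\sum_{j\ge1}(2j+3)^\ell e^{-j^2\ell^2/2}\le2^{-\ell}.\tag{4}$$
For independent standard Gaussians $X\in\mathbb R$ and $G\in\mathbb R^k$, let
$$Y=(\rho Xd+\alpha G)/\sqrt K\bmod2\pi.$$
The terms on the left of (4) are the nonconstant Fourier coefficients of $Y$. So its density is within $2^{-\ell}$ of $1$.

Take $k$ samples from Step 1 and write them as $(A,\ Au+\alpha\xi)$, with $A\in\mathbb T^{k\times\ell}$. For each column $A_j$, draw $x'_j$ from the law of $X$ given $Y=A_j$. Rejection sampling does this with acceptance probability at least $\frac12(\sigma/\Lambda)^k\ge\frac12P^{-3}$.

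For the analysis, also draw the matching $G_j$. Up to total variation $\ell2^{-\ell}$, the pairs $(x'_j,G_j)$ are independent standard Gaussians. Since $u$ is integral,
$$Au+\alpha\xi\equiv\rho\langle x',\bar u\rangle\,d+\alpha\sum_j\bar u_jG_j+\alpha\xi\pmod{2\pi}.$$
The last two terms form $\mathcal N(0,2\alpha^2I)$ noise independent of $x'$.

Set $x=Ox'+(I-OO^T)x''$, with $x''$ a fresh standard Gaussian, and add $\langle x,\beta_0\rangle d$ to the displayed vector. The result is $\langle x,\beta\rangle d$ plus the same noise. Finally, for each observation draw $(R,H)$, add phase noise of variance $(H-2\alpha^2)_+$, and attach the modulus $R$.

By (2), the whole simulated experiment is within total variation
$$O\big(m(\ell^3/(\sigma Q)+e^{-\ell/4})\big)=O(P^{-4})$$
of one in which the data follow the model exactly.

*Step 4: finding the secret.* Run the decoder and set $Z=\rho\,O^T\hat\beta$, or $Z=0$ after an abort. Thus $\|Z\|\le1$.

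In the exact experiment, given $D$, the resonant rows and $\beta_0$, the law of the data depends on $O$ only through $O\bar u$. Composing $O$ with the map that fixes $\bar u$ and negates $\bar u^\perp$ shows that $\mathbb EZ=\gamma'\bar u$ for some $\gamma'$. Without an abort, $\langle Z,\bar u\rangle=\langle\hat\beta,\beta-\beta_0\rangle$. Hence
$$\gamma'\ge\gamma-\Pr(\text{abort})-\mathbb E\|\beta_0\|\ge\gamma/2.$$
The average $\bar Z$ of $P^8$ independent simulated runs is within $O(P^{-4})$ of $\gamma'\bar u$ with probability $0.9$. Then $\sqrt K\bar Z/\|\bar Z\|$ is within $O(P^{-3/2})$ of $u$, and rounding gives $u$.

To remove the knowledge of $K$, try all $K\le\ell^3$ and test each candidate on a fresh LWE sample. A wrong candidate leaves a residual in $[-\ell,\ell]$ with probability $(2\ell+1)/Q$. Finally, the draws of $D$, their lists of resonant rows, and the pairs $(R,H)$ do not depend on the LWE instance. By averaging, they can be fixed in the circuit. ∎

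**Corollary 9.** *Fix $\delta\in(0,1)$. Every polynomial-time decoder fails in each of the following cases.*

*(a) The LWE assumption holds, $k$ is constant, and $q\le s^{1-\delta}\max(1,L)$.*

*(b) The subexponential LWE assumption holds, $k$ is arbitrary, and $q\le sL/(\log s)^{Ck}$, where $C$ depends on $\kappa$.*

*(c) The LWE assumption holds, $k$ is constant, $L\ge s^\delta$, $q\le s^{O(1)}$, and all rows share one uniform gain vector.*

*Proof.* At most $2k(3j)^{k-1}$ integer vectors have $\|\nu\|_\infty=j$. Each satisfies $|\langle\nu,d\rangle|\le\Lambda$ with probability at most $\Lambda/(Tj)$. For $k\ge2$, summing over $j\le\Lambda/\sigma$ bounds the probability of resonance by $(6\Lambda)^k/L$. For $k=1$, resonance means $|d|\le\Lambda$, and the same bound holds.

Now apply Theorem 8 with $P=s^{O(1)}$. For (a), take $\ell=\lceil s^{\delta/(8k)}\rceil$ and $\gamma=s^{-\delta/8}$. For (b), take $\ell=\lceil(\log s)^{2/\kappa}\rceil$ and $\gamma=1/\log s$. For (c), use the parameters of (a) and condition on non-resonance, which has probability $1-o(1)$. ∎

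For constant $k$, parts (a) and (b) match Theorem 7 up to subpolynomial and polylogarithmic factors, respectively. Part (c) shows that the tradeoff relies on varying the gains from row to row.

### 3.2 Logarithmically many blocks

We now fix $\sigma$ and let $k\to\infty$ with $(\log T)/k\to\tau\in(0,\infty)$. This is the scaling of [1, 2]. Factors such as $C^k$ are now polynomially large, so we need a different analysis. Constants may depend on $\sigma$ and $\tau$.

Let $w_R$ be the density of $\zeta$ given $R$. It is proportional to $\exp(R\cos\zeta/\sigma^2)$ in (S), and is a wrapped normal density in (M). In both models, $\log w_R$ is $CR$-Lipschitz. By rotational symmetry, the capacity of the link is $\mathrm{Cap}=\mathbb E\log w_R(\zeta)>0$. Define
$$E(\tau)=\max_{0\le a\le1}\big\{a\tau-\log\mathbb E\,w_R(\zeta)^a\big\}.\tag{5}$$
By concavity in $a$, we have $E(\tau)>0$ exactly when $\tau>\mathrm{Cap}$.

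For a row with true projection $z$, put
$$W(v)=\prod_{j=1}^kw_{R_j}(\phi_j-d_jv),\qquad p(S)=\mathbb E\min\{1,W(z)/S\},\qquad p=p(T).$$
The variable $\log W(z)$ is an i.i.d. sum whose terms have all exponential moments. Let $J$ be its Cramér rate function. Varadhan's lemma and convex duality give
$$-\tfrac1k\log p\ \longrightarrow\ \inf_x\{J(x)+(\tau-x)_+\}=E(\tau).$$
Thus $1/p=e^{kE(\tau)}s^{o(1)}$.

Write $\mathbb E_0$ for expectation when the phases are uniform and independent of the gains and moduli. Changing measure, we find that for each $v$, with $W=W(v)$,
$$\mathbb E_0[\min(W,S)^2]\le\mathbb E_0[W\min(W,S)]=Sp(S),\qquad\mathbb E_0(W-S)_+\le p(S).\tag{6}$$
Likewise $\Pr(W(z)\le1/2)\le1/2$, so $p\ge1/(4T)$.

One variance inequality drives both the upper and the lower bound.

**Lemma 10.** *Let $\phi$ and $d$ be independent and uniform on $\mathbb T^k$ and $[-S,S]^k$. Let $F$ be bounded, with $\int\sup_\phi|F(v,\phi)|\,dv<\infty$. Then*
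$$\operatorname{Var}\int F(v,\phi-dv)\,dv\le\frac\pi S\int\mathbb E\,F(v,\phi)^2\,dv.$$

*Proof.* As a function of $\phi$, the integral has Fourier coefficients $G_\nu(\langle\nu,d\rangle)$, where $G_\nu(\lambda)=\int\hat F(v,\nu)e^{-i\lambda v}dv$. The coefficient at $\nu=0$ is constant. For $\nu\ne0$, the variable $\langle\nu,d\rangle$ has Lebesgue density at most $1/(2S)$. Plancherel's theorem gives $\mathbb E|G_\nu(\langle\nu,d\rangle)|^2\le\frac\pi S\int|\hat F(v,\nu)|^2dv$. Sum over $\nu$. ∎

Our second decoder replaces the maximizer of the matched filter by a first moment of the truncated likelihood.

**Theorem 11.** *If $q\ge Ck^9N/p$, Algorithm 1 achieves $\|\hat\theta-\theta\|\le1/T$ in polynomial time, with probability at least $1-e^{-s}$.*

*Proof.* There are $O(k)$ iterations, so it suffices to satisfy Lemma 5 with $V\le Ck^8/p$. Put $S=rT$. If $S<k^5$, use the statistic of Theorem 7 on the first block alone, which has $V\le Ck^5$.

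Suppose that $S\ge k^5$. Subtract $\langle x,\Gamma t\rangle d$ from $\phi$, and then replace $d$ by $rd$. The row now observes $z=\langle x,\Delta\rangle$ with gains uniform on $[-S,S]$. Let $p'=p(S)\ge p$. By the law of large numbers, for large $k$,
$$Sp'\ge\tfrac12\min(S,e^{k\,\mathrm{Cap}/2})\ge k^5/2.\tag{7}$$

Let $h$ be the odd, $1$-Lipschitz function supported on $[-8,8]$ with $h(v)=v$ on $[-4,4]$. Define
$$f(v)=\mathbf 1\{\max_jR_j\le k\}\min(W(v),S),\qquad\psi_0=\int h(v)f(v)\,dv.$$
A Riemann sum computes $\psi_0$ to any inverse-polynomial accuracy. Until the last step we condition on $x$, and we write $R$ for the vector of moduli. Call $v$ *near* if $|v-z|<k/S$, and *far* otherwise.

*Pointwise bounds.* Each $d_j(v-z)\bmod2\pi$ has density within $\pi/(S|v-z|)$ of $1$. So for far $v$, given $R$, the vector $\phi-dv$ has density $1+O(k/(S|v-z|))$. By (6), $\mathbb Ef(v)^2\le CSp'$.

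For any $v$, the vector $\phi-dv$ is $\zeta$ plus an independent shift. The inequality $a\min(b,S)\le a\min(a,S)+b\min(b,S)$ and (6) then give $\mathbb Ef(v)\le2Sp'$. Hence $\mathbb Ef(v)^2\le2S^2p'$.

These bounds persist if one phase is replaced by a uniform one. Writing $\mathbb E^{(j)}$ for expectation after replacing the $j$th phase, we obtain
$$\int_{-8}^8\mathbb E^{(j)}f(v)^2\,dv\le CkSp'.\tag{8}$$

*The mean.* Let $\mu_R=\int_{\rm near}\mathbb E[f(v)\mid R]\,dv\le2k$ and $\mu=\mathbb E\mu_R$. Neither depends on $z$. If $|v-z|\le1/(k^2S)$, the Lipschitz bound on $\log w_R$ gives $f(v)\ge cf(z)$. Also $\Pr(\max_jR_j>k)\le ke^{-ck^2}=o(p')$. Therefore
$$cp'/k^2\le\mu\le4kp'.$$
Since $\int h=0$, we may subtract the constant $\mathbb E_0[f(v)\mid R]\le1$ from $f$ in $\psi_0$. The far points then contribute $O(k\log S/S)$ to the conditional mean, and
$$\mathbb E[\psi_0\mid R]=\mu_Rh(z)+O(k^2/S).\tag{9}$$
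By (7), it follows that $\mathbb E\psi_0=\mu\,(h(z)+O(1/k))$.

*The second moment.* Given $R$, apply the Efron–Stein inequality to the independent pairs $(d_j,\phi_j)$. When $R_j\le k$, the $j$th pair has density at most $\sup w_{R_j}\le Ck$ relative to the uniform law. The variance in that pair is thus at most $Ck$ times the variance under the uniform law. Lemma 10 in dimension one and (8) give
$$\mathbb E\operatorname{Var}(\psi_0\mid R)\le\sum_{j=1}^k\frac{Ck}S\int_{-8}^8\mathbb E^{(j)}f(v)^2dv\le Ck^3p'.$$
By (9) and $\mathbb E\mu_R^2\le2k\mu$, the conditional mean has second moment $O(k^2p')$. Hence $\mathbb E\psi_0^2\le Ck^3p'$.

*The statistic.* Clip $\psi_0$ to $[-k^6,k^6]$ and divide by $\mu$ to obtain $\psi$. Clipping changes the mean by at most $\mathbb E\psi_0^2/k^6=O(\mu/k)$. Thus
$$\mathbb E[\psi\mid x]=h(z)+O(1/k),\qquad|\psi|\le Ck^8/p,\qquad\mathbb E[\psi^2\mid x]\le Ck^7/p.$$
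Finally, $\mathbb E[h(z)x]=\mathbb E[h'(z)]\Delta$ and $|\mathbb Eh'(z)-1|\le2\Pr(|z|>4)<10^{-3}$. So Lemma 5 applies. ∎

**Theorem 12.** *Fix $\delta>0$. If $q\le s^{1-\delta}/p$, every SQ decoder with sample size $q$ and polynomially many queries fails.*

*Proof.* Let $Y=(d,R,\phi)$ and $z=\langle x,\beta\rangle$. Let $\varphi$ be the standard normal density and $h_j$ the orthonormal Hermite polynomials. Put $\eta_j=\mathbb E[h_j(z)\mid Y]$ and $\lambda_j^2=\mathbb E\eta_j^2\le1$.

*Step 1: for each fixed $j\ge1$, we have $\lambda_j^2=O(s^{\delta/2}p)$.* Relative to the law defining $\mathbb E_0$, the variable $Y$ has density $Z=\int\varphi W$, and $Z\eta_j=\int h_j\varphi W$. Put $f=\min(W,T)$ and $\bar f=\mathbb E_0[f(v)\mid R]\le1$. Lemma 10, applied given $R$, and (6) yield
$$\mathbb E_0\Big(\int h_j\varphi f\Big)^2\le2p,\qquad\mathbb E_0\Big(\int\varphi f-\bar f\Big)^2\le2p,\qquad\mathbb E(1-\bar f)\le p.$$
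The last two bounds imply $\Pr_0(Z<1/2)\le36p$.

Let $\tilde\eta$ be $\eta_j$ clipped to $[-A,A]$, where $A=s^{\delta/2}$, and put $G=\mathbb E\tilde\eta^2$. Then $\mathbb E_0\tilde\eta^2\le2G+36A^2p$. Splitting $W=f+(W-T)_+$ gives
$$G\le\mathbb E[\tilde\eta\,\eta_j]=\mathbb E_0\Big[\tilde\eta\int h_j\varphi W\Big]\le\sqrt{2p\,(2G+36A^2p)}+Ap.$$
Hence $G\le CAp$. By Jensen's inequality, every moment of $\eta_j$ is bounded by that of $h_j(z)$. So $\lambda_j^2-G$ is smaller than any fixed power of $1/s$. Since $p\ge1/(4T)$, the claim follows.

*Step 2: a single query.* Let $\mathbb E_*$ refer to the law under which $x$ and $Y$ are independent, with their true marginals. This law does not depend on $\beta$. The likelihood ratio of a row is
$$W(\langle x,\beta\rangle)/Z=\sum_{j\ge0}\eta_j\,h_j(\langle x,\beta\rangle).$$
The series converges in $L^2$, because the ratio has second moment at most $\mathbb E\prod_j\sup w_{R_j}<\infty$.

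Let $F$ be a query, with mean $\pi_*$ and variance $v^2$ under $\mathbb E_*$. Its true mean is $\pi_\beta=\pi_*+\sum_{j\ge1}F_j(\beta)$, where
$$F_j(\beta)=\mathbb E_*[(F-\pi_*)\,\eta_j\,h_j(\langle x,\beta\rangle)]$$
is a polynomial of degree at most $j$.

Let $\beta'$ be an independent copy of $\beta$ and put $\rho=\langle\beta,\beta'\rangle$. For any $u\in L^2$ of the sphere and any set $\mathcal J$ of positive integers, Cauchy–Schwarz and Hermite orthogonality give
$$\Big(\mathbb E\,u(\beta)\sum_{j\in\mathcal J}F_j(\beta)\Big)^2\le v^2\sum_{j\in\mathcal J}\lambda_j^2\,\mathbb E[u(\beta)u(\beta')\rho^j].$$
The last expectation is at most $\|u\|_2^2\,\mathbb E|\rho|^j$, and $\mathbb E|\rho|^j\le1/s$ for $j\ge2$. For $j=1$ it equals $\|\mathbb E[u(\beta)\beta]\|^2\le\|u\|_2^2/s$. By duality, for each fixed $j_0$,
$$\|F_j\|_2\le\frac{v\lambda_j}{\sqrt s},\qquad\Big\|\sum_{j>j_0}F_j\Big\|_2^2\le v^2\,\mathbb E\frac{|\rho|^{j_0}}{1-|\rho|}=O(v^2s^{-j_0/2}).$$

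Step 1 now gives $\|F_j\|_2=O(vs^{-\delta/4}/\sqrt q)$ for $j\le j_0$. Hypercontractivity on the sphere [19] gives $\|F_j\|_t\le C_{j,t}\|F_j\|_2$ for $t\ge2$, uniformly in the dimension. Also $q\le4sT=s^{O(1)}$. Taking $j_0$ and $t$ to be large constants, Markov's inequality shows that
$$|\pi_\beta-\pi_*|\le v/\sqrt{2q}\tag{10}$$
except with probability smaller than any fixed power of $1/s$, uniformly in $F$.

*Step 3: all queries.* Under (10), $\pi_*$ is a permitted answer. Otherwise we would have
$$v^2\le\pi_*(1-\pi_*)\le\pi_\beta(1-\pi_\beta)+|\pi_\beta-\pi_*|<2q\,|\pi_\beta-\pi_*|^2,$$
contradicting (10).

Consider the run in which every answer is $\pi_*$. Its queries and its output are independent of $\beta$. By a union bound, all its answers are permitted with probability $1-o(1)$. After projection onto the unit ball, the decoder's output therefore has $\mathbb E\langle\hat\beta,\beta\rangle=o(1)$, so the decoder fails. ∎

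The bound is attained within the SQ model. Algorithm 1 needs each coordinate of $\Gamma^T\mathbb E[\psi x]$ only to accuracy $c/\sqrt s$. These are means of variables with second moment at most $V$. Statistical queries estimate such means to that accuracy with sample size $sV\operatorname{polylog}(sV)$ [20].

## 4. Numerical results

We evaluate the proved exponents in two cases; no simulations were run.

First take $T=s^3$ and $\sigma=1/s$. For $k=1,2,3,4$, polynomial-time recovery needs about $s^4,s^3,s^2,s$ rows, respectively, under LWE. Exhaustive search needs about $s$ rows in all four cases.

Next take the modulo link in model (M) with $\sigma=1/2$. Wrapping of the noise is numerically negligible here, so
$$\log\mathbb E\,w(\zeta)^a\approx a\log(\sqrt{2\pi}/\sigma)-\tfrac12\log(1+a),\qquad\mathrm{Cap}\approx1.112.$$
Theorems 11 and 12 give the following sample sizes, up to factors $s^{o(1)}$.

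| $k/\log T$ | $0.25$ | $0.5$ | $0.75$ | $\ge0.9$ |
|---|---|---|---|---|
| $q$ | $sT^{0.68}$ | $sT^{0.37}$ | $sT^{0.05}$ | $s$ |

## 5. Conclusions

The diagonal blocks of the factorized design serve a computational purpose. One block already determines the components from nearly $s$ projections. For constant $k$, each block removed below the threshold costs an efficient decoder a factor $1/\sigma$ in projections, under LWE. At constant noise, the threshold for SQ decoders is $k=(\log T)/\mathrm{Cap}$, and the resolvability exponent gives the cost of using fewer blocks.

Two questions remain open: whether the constant-noise threshold also follows from LWE, and what the exact exponents are for the real sine.
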